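# Randomised Kernel Quadrature for Arbitrary Measures: Minimax Rates and Exact Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** For kernels of integer Sobolev order $\alpha>d/2$, Bandoni, Robert and Stoehr (2026) bound the worst-case error of kernel quadrature by a multiple of $n^{-\alpha/d}J(p)^{1/2}$, where $J$ is a functional of the design density $p$. They require doubling, cell-average and tail conditions, and their independent designs lose a logarithmic factor. We treat every real $\alpha>d/2$ and every Borel probability measure on the cube or on $\mathbb R^d$. An explicit sequence built from the masses of dyadic cubes characterises the minimax error in the whole polynomial range, with constants independent of the measure. Independent samples from an explicit density attain this error without logarithmic loss. For Matérn-type kernels and a fixed density $p$ satisfying continuity and integrability conditions, the rescaled posterior variance converges in mean to a universal multiple of $J(p)$. This answers, for independent designs, the question of whether tempering minimises the leading constant. We also close the logarithmic gap for Student targets and show that, for irregular targets, the tempered proposal can converge arbitrarily slowly.

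**Keywords:** Bayesian Quadrature, Random Designs, Minimax Rates, Heavy Tails, Poisson Processes

## 1 Introduction

When an integrand is expensive to evaluate, the accuracy of a numerical integral depends largely on where the evaluations are made. Kernel quadrature provides optimal weights for any set of nodes, and its worst-case error is also a posterior standard deviation (Briol et al., 2019). The choice of nodes remains. For Lebesgue measure on a cube and Sobolev smoothness $\alpha$, the best error with $n$ nodes has order $n^{-\alpha/d}$ (Novak, 1988). For a general measure $\Pi$, one would like to know the best error and, following Briol et al. (2017), the best distribution from which to draw the nodes.

The closest earlier work is that of Bandoni, Robert and Stoehr (2026), cited below as BRS. For a target density $\pi$ and a design density $p$, their Theorem 2 gives a design with error at most $C_0n^{-\alpha/d}J(p)^{1/2}$ for large $n$, where $J(p)=\int\pi^2p^{-2\alpha/d}$. This factor is smallest at $p^\star\propto\pi^{2d/(2\alpha+d)}$. The theorem assumes an integer order, a doubling condition, convergence of cell averages and, on $\mathbb R^d$, a tail condition. The constant $C_0$ depends on $p$, and independent sampling costs a factor $(\log n)^{\alpha/d}$. BRS leave open a lower bound involving $J(p)$, the optimality of $p^\star$ for the leading constant, and the exact rate for Student targets at the critical smoothness.

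We make three contributions.

1. We determine the minimax error for an arbitrary probability measure, in the sense of Theorem 1, and attain it both by a nested deterministic sequence and by independent sampling. The result holds for every $n$, and the measure may be singular or have no moments.
2. We bound the error of independent samples from a fixed density above and below in terms of $J(p)$, with no logarithm (Theorem 3). For Matérn-type kernels we identify its exact limit (Theorem 4).
3. We find the exact order for all Student targets (Proposition 7). We also show that $p^\star$ can fail without regularity (Proposition 8), and that a defensive mixture repairs it (Corollary 5).

**Outline.** Sections 2 and 3 give the setting and earlier guarantees. The results are stated in Section 4 and discussed in Section 5. Appendix A contains the proofs.

## 2 Notations

The domain $\mathsf X$ is $[0,1]^d$ or $\mathbb R^d$. For a real $\alpha>d/2$, put
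$$s=\alpha-\frac d2,\qquad r=\frac{2\alpha}{d},\qquad \gamma=\frac{2d}{2\alpha+d},$$
so that $0<\gamma<1$ and $2/\gamma=1+r$. With the unitary Fourier transform, $\|f\|^2_{\mathcal H^\alpha(\mathbb R^d)}=\int(1+|\xi|^2)^\alpha|\hat f|^2$. The space $\mathcal H^\alpha([0,1]^d)$ consists of restrictions, with the quotient norm. We always use continuous representatives.

Throughout, $\Pi$ is a Borel probability measure on $\mathsf X$, and $\pi$ is the density of its absolutely continuous part. We write $\mu(f)=\int f\,d\mu$ and identify a function $g$ with the measure $g\,dx$. A cube $Q$ has side $\ell(Q)$ and volume $|Q|$, and $\langle\mu\rangle_Q=\mu(Q)/|Q|$. The open concentric cube of side $3\ell(Q)$ is denoted $3Q$.

For a non-negative sequence $(u_n)_{n\ge0}$ and $t>0$, define the envelope
$$u_n^{[t]}=\max_{0\le j\le n}\Big(\frac{j+1}{n+1}\Big)^{t}u_j .$$
It is the least majorant of $u$ whose product with $(n+1)^t$ is non-decreasing. A positive non-increasing sequence is *regular* if $u^{[t]}\le Au$ for some $t$ and $A$. This includes the orders $n^{-a}(\log n)^b$ with $a>0$. The symbol $\asymp$ denotes two-sided bounds up to positive constants.

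## 3 Bayesian Quadrature

**Problem formulation.** Let $k$ be a kernel on $\mathsf X$ with reproducing kernel Hilbert space $\mathcal H_k$. For a finite signed measure $\mu$ and a locally finite set $\mathsf Y\subset\mathsf X$, let
$$V(\mu,\mathsf Y)=\sup\{|\mu(f)|^2:\ \|f\|_{\mathcal H_k}\le1,\ f|_{\mathsf Y}=0\}.$$
This quantity decreases as $\mathsf Y$ grows, and its square root is a seminorm in $\mu$. The kernel quadrature rule $\widehat\Pi_n$ integrates the kernel interpolant at the nodes $x_1,\dots,x_n$. Since interpolation is an orthogonal projection,
$$V_n:=V(\Pi,\{x_1,\dots,x_n\})=\sup_{\|f\|_{\mathcal H_k}\le1}|\Pi(f)-\widehat\Pi_n(f)|^2 .$$
This is also the posterior variance of the integral under the prior $\mathcal{GP}(0,k)$. The squared minimax error over all rules with at most $n$ nodes is
$$v_n=\inf_{\#\mathsf Y\le n}V(\Pi,\mathsf Y).$$

**Existing guarantees.** Krieg and Sonnleitner (2020) prove that independent uniform nodes attain the rate $n^{-\alpha/d}$, with no logarithm, for Lebesgue measure on bounded convex domains. See also Mahsereci and Karvonen (2026, Theorem 5.7). We use their observation that a few large gaps in a design are harmless. Karvonen and Santin (2026) obtain the same rate for greedy rules and general measures on bounded domains. For weighted problems in one dimension, see Ritter (1996) and Plaskota et al. (2002).

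For general measures, there are upper bounds in terms of Mercer eigenvalues (Bach, 2017; Dolbeault et al., 2023; Neumayer et al., 2026). These need not be sharp for a given measure. For a Student target with $\nu$ degrees of freedom, testing with $n$ disjoint unit bumps shows that the $n$th eigenvalue is at least of order $n^{-(\nu+d)/d}$. By Proposition 7, $v_n$ is of smaller order whenever $2\alpha>\nu+d$.

## 4 Sampling Theory for Arbitrary Measures

### 4.1 Main idea and overview

We give each dyadic cube the weight $\Pi(Q)^2\ell(Q)^{2s}$. Up to constants, the posterior variance is at least the total weight of the cubes with no node nearby. It is at most the total weight of the cubes that the design does not fill. Both bounds hold for every design and involve all scales at once, so a gap in a random design costs only the weight of the cubes it affects. Filling the heaviest cubes first is then a natural strategy, and a counting argument shows that it is optimal.

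Set functions of this type go back to Birman and Solomyak (1967), and their sum is a dyadic energy in the sense of Hedberg and Wolff (1983). Kesseböhmer and Niemann (2021) and Kesseböhmer and Wiegmann (2023) use them to find decay exponents of widths of Sobolev embeddings for measures on a cube. The comparison of sequences through envelopes is modelled on the inequality of Carl (1981).

### 4.2 Ranked cubes and the error functionals

**Dyadic cubes.** For $i\ge0$, let $\mathcal D_i$ be the partition of $\mathsf X$ into the cubes $2^{-i}(z+[0,1)^d)$, $z\in\mathbb Z^d$. On the unit cube, coordinate intervals ending at $1$ are closed. Put $\mathcal D=\bigcup_{i\ge0}\mathcal D_i$, and call the elements of $\mathcal D_0$ *roots*.

Let $L$ be the least positive integer with $2^L\ge4d\lfloor\alpha\rfloor^2$, and let $m=2^{dL}$. The *subcells* of $Q$ are its $m$ descendants at depth $L$. A set of nodes *fills* $Q$ if it meets every subcell.

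**Ranked designs.** For a finite signed measure $\mu$, put $a_Q(\mu)=|\mu|(Q)^2\ell(Q)^{2s}$, and write $a_Q=a_Q(\Pi)$. Summing by generations gives
$$\sum_{Q'\subseteq Q}a_{Q'}(\mu)\le(1-2^{-2s})^{-1}a_Q(\mu).\tag{1}$$
The weights $a_Q$ are therefore summable. List the cubes of positive weight as $Q_1,Q_2,\dots$, with weights $a_1\ge a_2\ge\cdots$, and define
$$S_n=\sum_{j>n}a_j,\qquad p_n=\sum_{j=1}^n\frac{\sqrt j-\sqrt{j-1}}{\sqrt n}\,\frac{\mathbf 1_{Q_j}}{|Q_j|}.$$
To sample from $p_n$, draw $U$ uniformly on $(0,1)$ and then draw a uniform point of $Q_{\lceil nU^2\rceil}$. The *ranked sequence* lists the centres of the subcells of $Q_1$, then those of $Q_2$, and so on.

**Fixed densities.** For a probability density $p$, let $\underline p_Q$ be the least average of $p$ over a subcell of $Q$. Set
$$J(p)=\int_{\mathsf X}\pi^2p^{-r}\,dx,\qquad \overline J(p)=\int_{\mathsf X}\sup_{Q\in\mathcal D:\,x\in Q}\langle\Pi\rangle_Q^2\,\underline p_Q^{-r}\,dx,$$
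with $0\cdot\infty=0$. Let $\mathsf X_0$ be the union of the roots of positive $\Pi$-mass. We call $p$ *admissible* if $p>0$ almost everywhere on $\mathsf X_0$ and $\overline J(p)<\infty$. Lebesgue differentiation gives $J(p)\le\overline J(p)$.

Write $Z_\gamma=\int\pi^\gamma$. As BRS observe, Hölder's inequality gives $J(p)\ge Z_\gamma^{2/\gamma}$. If $0<Z_\gamma<\infty$, equality holds exactly when $p=p^\star:=\pi^\gamma/Z_\gamma$ almost everywhere.

**Assumptions.** Both assumptions concern the kernel alone.

**(H1)** $\mathcal H_k$ is norm-equivalent to $\mathcal H^\alpha(\mathsf X)$.

**(H2)** $k$ is the restriction to $\mathsf X$ of the reproducing kernel of $\mathcal H^\alpha(\mathbb R^d)$ under a norm $\|f\|_w^2=\int w|\hat f|^2$. Here $w$ is continuous, positive and even, and $|\xi|^{2\alpha}/w(\xi)\to\sigma^2\in(0,\infty)$ as $|\xi|\to\infty$.

Condition (H2) implies (H1) and holds for all isotropic Matérn kernels of smoothness $s$. It is needed only for exact constants. Unless stated otherwise, $c$ and $C$ are positive and depend only on $\alpha$, $d$, the constants in (H1), and $t$ when it appears.

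### 4.3 Error bounds and posterior guarantees

#### 4.3.1 Upper and lower bounds

**Theorem 1.** *Assume (H1). For every Borel probability measure $\Pi$ on $\mathsf X$, every $t>0$ and every $n\ge1$, the following hold.*

*(a) The first $n$ points of the ranked sequence satisfy $V_n\le CS_{\lfloor n/m\rfloor}$.*

*(b) For $n$ independent samples from $p_n$,*
$$\mathbb E V_n\le CS_n^{[t]},\qquad \mathbb P\big[V_n>CS_n^{[t]}\big]\le C\exp\big(-c\,n^{1/(2t+4)}\big).$$

*(c) The minimax error satisfies $cS_n^{[t]}\le v_n^{[t]}\le CS_n^{[t]}$.*

Parts (b) and (c) give $\mathbb EV_n\le Cv_n^{[t]}$. Hence any polynomial error bound attained by some sequence of designs, including that of BRS, is attained by independent sampling from $p_n$, up to a factor independent of $\Pi$.

The envelope cannot simply be removed. If $\Pi$ consists of two atoms, then $v_2=0$, while every independent design misses an atom with positive probability. For regular rates, however, it plays no role.

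**Corollary 2.** *Assume (H1), and sample independently from $p_n$.*

*(a) For a regular sequence $\varphi$, the statements $v_n=O(\varphi_n)$, $S_n=O(\varphi_n)$ and $\mathbb EV_n=O(\varphi_n)$ are equivalent. In particular, the error rate $n^{-\alpha/d}$ is attainable if and only if $\sup_jj^{2/\gamma}a_j<\infty$.*

*(b) If either $(v_n)$ or $(S_n)$ is regular, then $v_n\asymp S_n\asymp\mathbb EV_n$.*

#### 4.3.2 Random designs from a fixed density

We now draw the nodes independently from a density $p$ that does not depend on $n$.

**Theorem 3.** *Assume (H1).*

*(a) For every $p$, $\liminf_n n^{2\alpha/d}\,\mathbb EV_n\ge cJ(p)$.*

*(b) For every $p$ and $n\ge1$, $\mathbb EV_n\le Cn^{-2\alpha/d}\,\overline J(p)$.*

*(c) If $p$ is admissible, $\limsup_n n^{2\alpha/d}\,\mathbb EV_n\le CJ(p)$.*

Under (H2), the upper and lower constants coincide.

**Theorem 4.** *There is $\kappa\in(0,\infty)$, depending only on $\alpha$ and $d$, with the following property. Assume (H2), and let $p$ be continuous almost everywhere. Then*
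$$\liminf_{n\to\infty}n^{2\alpha/d}\,\mathbb EV_n\ge\kappa\sigma^2J(p).$$
*If $p$ is also admissible, then*
$$\lim_{n\to\infty}\mathbb E\,\big|n^{2\alpha/d}V_n-\kappa\sigma^2J(p)\big|=0 .$$

Admissibility can be enforced by a defensive mixture, as in importance sampling (Hesterberg, 1995). We mix with a power of the maximal function $M\Pi(x)=\sup_{Q\in\mathcal D:\,x\in Q}\langle\Pi\rangle_Q$, a type of weight studied by Coifman and Rochberg (1980).

**Corollary 5.** *Suppose that $\sum_{K\in\mathcal D_0}\Pi(K)^\gamma<\infty$. This always holds on the cube, and it holds on $\mathbb R^d$ if $\Pi$ has a moment of order greater than $s$. Then $Z_\gamma<\infty$, and $q\propto(M\Pi)^\gamma$ defines a probability density. The mixture $(1-\varepsilon)p+\varepsilon q$ is admissible for all $p$ and $\varepsilon\in(0,1]$. Moreover:*

*(a) Under (H1), both designs of Theorem 1 satisfy*
$$\limsup_n n^{2\alpha/d}\,\mathbb EV_n\le CZ_\gamma^{2/\gamma}=C\inf_pJ(p).$$

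*(b) Under (H2), if $\Pi$ has an almost everywhere continuous density, then*
$$\inf_p\ \liminf_{n\to\infty}n^{2\alpha/d}\,\mathbb EV_n=\kappa\sigma^2Z_\gamma^{2/\gamma},$$
*where $p$ ranges over almost everywhere continuous sampling densities. The mixtures $(1-\varepsilon)p^\star+\varepsilon q$ approach the infimum as $\varepsilon\to0$. No density other than $p^\star$ attains it, and $p^\star$ does so whenever it is admissible.*

Part (a) is the bound of BRS without the doubling and cell-average conditions, and with a constant independent of both densities. Part (b) answers their question on the leading constant for independent designs.

#### 4.3.3 Posterior contraction and marginal variance

Let $f\in\mathcal H_k$. If $2\|f\|_{\mathcal H_k}V_n^{1/2}\le\delta$, the posterior probability of an error of at least $\delta$ is at most $2\exp\{-\delta^2/(8V_n)\}$. The marginal posterior variance is at most $(1+\|f\|^2_{\mathcal H_k})\mathbb EV_n$. These follow from a Gaussian tail bound and the law of total variance (BRS, proofs of Corollary 6 and Proposition 8). Theorem 1(b) therefore gives both guarantees at every regular minimax rate, without logarithmic loss.

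### 4.4 Beta-type, Gaussian, Student and singular targets

A Beta-type density on the cube is proportional to $\varphi(x)\prod_jx_j^{\theta_j-1}(1-x_j)^{\eta_j-1}$, where $\theta_j,\eta_j>0$ and $\varphi$ is bounded above and away from zero.

**Proposition 6.** *The density $p^\star$ is admissible for Beta-type targets, for non-degenerate Gaussian targets, and for the Student target $t_\nu(0,I_d)$ with $\alpha<\nu+d/2$.*

For these families, the tempered proposal itself thus gives $\mathbb EV_n\asymp n^{-2\alpha/d}$. Under (H2), it also has the best leading constant in the sense of Corollary 5(b), provided in the Beta-type case that $\varphi$ is continuous almost everywhere.

**Proposition 7.** *Assume (H1). The following orders hold for $n\ge2$ and are attained by both designs of Theorem 1.*

*(a) For $\Pi=t_\nu(0,I_d)$,*
$$v_n^{1/2}\asymp\begin{cases}n^{-\alpha/d},&\alpha<\nu+d/2,\\ n^{-\alpha/d}(\log n)^{1/\gamma},&\alpha=\nu+d/2,\\ n^{-(\nu+d/2)/d},&\alpha>\nu+d/2.\end{cases}$$

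*(b) Let $0<D\le d$. If $\Pi(B(x,\rho))\asymp\rho^D$ uniformly for $x\in\operatorname{supp}\Pi$ and $0<\rho\le1$, then $v_n^{1/2}\asymp n^{-1/2-s/D}$.*

The first and third minimax orders in (a) are due to BRS for integer $\alpha$. The second shows that the logarithm in their deterministic upper bound is necessary. For rates related to (b), with power kernels and equal weights, see Colasanto et al. (2026).

### 4.5 Failure of the tempered proposal

Finiteness of $J(p)$ alone gives no rate for independent sampling.

**Proposition 8.** *Assume (H1) on $[0,1]^d$, and let $\delta_n\to0$. There is an almost everywhere continuous density $\pi$ with $J(p^\star)\le1$ for which independent samples from $p^\star$ satisfy $\mathbb EV_n\ge\delta_n$ for all large $n$.*

## 5 Discussion

The ranked masses of dyadic cubes account for tails, singularities and low-dimensional supports through a single sequence. At regular rates, independent sampling is as accurate as any deterministic design, up to a constant.

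Several questions remain. The ranked designs require the masses $\Pi(Q)$, and we have not optimised $m$ or the dependence of the constants on $d$. The constant $\kappa$ is defined through a Poisson process, and we do not evaluate it. Finally, Theorem 4 compares fixed sampling densities. It makes no claim about the leading constant of deterministic designs or of proposals that vary with $n$.

## Appendix A. Proofs

We first prove a two-sided estimate for an arbitrary design, Proposition 10. Theorems 1 and 3 follow from it by counting and averaging. Theorem 4 also requires a limit for Poisson designs and a localisation lemma.

### A.1 Preliminaries

Let $E_Q(f)$ be the error of best uniform approximation of $f$ on $Q$ by polynomials of degree at most $\lfloor\alpha\rfloor$. Fix $\psi\in C_c^\infty((-1,2)^d)$ with $\psi\ge\mathbf 1_{[0,1]^d}$. Let $\psi_Q$ be its translated and rescaled copy, so that $\psi_Q\ge\mathbf 1_Q$ and $\operatorname{supp}\psi_Q\subset3Q$. The next estimates are classical in the theory of Besov spaces (see DeVore and Popov, 1988). We include a proof.

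**Lemma 9.** *For $f\in\mathcal H^\alpha(\mathbb R^d)$ and finitely supported $(c_Q)$,*
$$\sum_{K\in\mathcal D_0}\sup_K|f|^2+\sum_{Q\in\mathcal D}\ell(Q)^{-2s}E_Q(f)^2\le C\|f\|^2_{\mathcal H^\alpha},\tag{2}$$
$$\Big\|\sum_Qc_Q\psi_Q\Big\|^2_{\mathcal H^\alpha}\le C\sum_Q\ell(Q)^{-2s}c_Q^2.\tag{3}$$

*Proof.* On a cube $Q$ of side $h$, Sobolev's inequality gives
$$\sup_Q|g|^2\le C\sum_{|\beta|\le d}h^{2|\beta|-d}\|D^\beta g\|^2_{L^2(Q)}.$$
If $\hat g$ is supported in $\{|\xi|\le2^l\}$, summing over cubes of side $2^{-\max(i,l)}$ yields
$$\sum_{Q\in\mathcal D_i}\sup_Q|g|^2\le C2^{d\max(i,l)}\|g\|_2^2.\tag{4}$$

Write $f=\sum_{l\ge0}f_l$, where $f_0$ carries the frequencies $|\xi|\le1$ and $f_l$ carries $2^{l-1}<|\xi|\le2^l$. The numbers $b_l=2^{l\alpha}\|f_l\|_2$ satisfy $\sum b_l^2\le C\|f\|^2_{\mathcal H^\alpha}$. By (4) and Minkowski's inequality, the first sum in (2) is at most $C(\sum_l2^{-ls}b_l)^2$, which is at most $C\|f\|^2_{\mathcal H^\alpha}$.

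On $Q\in\mathcal D_i$, approximate $f_l$ by a Taylor polynomial if $l\le i$, and by zero otherwise. Apply (4) to the derivatives of order $\lfloor\alpha\rfloor+1$ in the first case and to $f_l$ in the second. This gives
$$2^{is}\Big(\sum_{Q\in\mathcal D_i}E_Q(f)^2\Big)^{1/2}\le C\sum_{l\le i}2^{-(i-l)(\lfloor\alpha\rfloor+1-\alpha)}b_l+C\sum_{l>i}2^{-(l-i)s}b_l .$$
Young's convolution inequality proves (2).

For (3), put $F_i=\sum_{Q\in\mathcal D_i}c_Q\psi_Q$ and $e_i^2=2^{2is}\sum_{Q\in\mathcal D_i}c_Q^2$. Bounded overlap gives $\|F_i\|_{\mathcal H^\beta}\le C_\beta2^{i(\beta-\alpha)}e_i$ for integers $\beta\ge0$. Hölder's inequality in the Fourier variable extends this to real $\beta\ge0$. Hence, for $i\le l$,
$$|\langle F_i,F_l\rangle_{\mathcal H^\alpha}|\le\|F_i\|_{\mathcal H^{2\alpha}}\|F_l\|_2\le C2^{-(l-i)\alpha}e_ie_l .$$
Summing over $i$ and $l$ proves (3). ∎

### A.2 The cellwise estimate

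**Proposition 10.** *Assume (H1), and let $\mathsf Y\subset\mathsf X$ be locally finite. For every finite positive measure $\mu$ on $\mathsf X$,*
$$c\sum_{Q:\ 3Q\cap\mathsf Y=\emptyset}a_Q(\mu)\ \le\ V(\mu,\mathsf Y)\ \le\ C\sum_{Q\text{ not filled by }\mathsf Y}a_Q(\mu).\tag{5}$$
*The upper bound also holds for signed measures.*

*Proof.* Let $f$ vanish on $\mathsf Y$, with $\|f\|_{\mathcal H_k}\le1$. Extend it, if necessary, to $\mathbb R^d$ with $\|f\|_{\mathcal H^\alpha}\le C$.

Suppose that $Q$ is filled, and let $g$ be a polynomial attaining $E_Q(f)$. Markov's polynomial inequality bounds each partial derivative of $g$ on $Q$ by $2\lfloor\alpha\rfloor^2\ell(Q)^{-1}\sup_Q|g|$. By the choice of $L$, the oscillation of $g$ on a subcell is at most $\frac12\sup_Q|g|$. Each subcell contains a node, at which $|g|\le E_Q(f)$. Thus $\sup_Q|g|\le2E_Q(f)$, and $\sup_Q|f|\le3E_Q(f)$.

Since $\mathsf Y$ is locally finite and $m\ge2$, every point lies in an unfilled cube. The maximal unfilled cubes therefore form a partition $\mathcal U$ of $\mathsf X$. Each is a root or has a filled parent, and each parent has $2^d$ children. By (2),
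$$\sum_{Q\in\mathcal U}\ell(Q)^{-2s}\sup_Q|f|^2\le C.$$
The upper bound follows from $|\mu(f)|\le\sum_{Q\in\mathcal U}|\mu|(Q)\sup_Q|f|$ and the Cauchy–Schwarz inequality.

For the lower bound, take finitely many cubes with $3Q\cap\mathsf Y=\emptyset$, of total weight $A$. The function $f=\sum\mu(Q)\ell(Q)^{2s}\psi_Q$, summed over these cubes, vanishes on $\mathsf Y$ and satisfies $\mu(f)\ge A$. By (3), $\|f\|^2_{\mathcal H_k}\le CA$. Hence $V(\mu,\mathsf Y)\ge A/C$. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1(a).* The first $n$ points fill $Q_1,\dots,Q_{\lfloor n/m\rfloor}$, so (5) applies. The bound also holds for $n=0$. ∎

*Proof of Theorem 1(b).* Label each sample by its mixture component. For $j\le n$ and $b\le m$, let $I_{jb}$ indicate that no sample with label $j$ falls in the $b$th subcell of $Q_j$. A single sample has outcome $(j,b)$ with probability at least $1/(2m\sqrt{nj})$, and different outcomes are mutually exclusive. For every set $\mathcal B$ of pairs, it follows that
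$$\mathbb E\prod_{(j,b)\in\mathcal B}I_{jb}\le\prod_{(j,b)\in\mathcal B}\epsilon_j,\qquad\epsilon_j=\exp\Big(-\frac{\sqrt{n/j}}{2m}\Big).\tag{6}$$

Monotonicity gives $a_j\le(2/j)S_{\lfloor j/2\rfloor}\le(2/j)(4n/j)^tS_n^{[t]}$ for $j\le n$. By (5),
$$V_n\le CS_n^{[t]}(1+W/n),\qquad W=\sum_{j,b}y_jI_{jb},\qquad y_j=(n/j)^{t+1}.$$
The products $y_j\epsilon_j$ are bounded uniformly in $j$ and $n$. Hence $\mathbb EW\le\sum_{j,b}y_j\epsilon_j\le Bn$ for some $B=B(m,t)$, which proves the bound in expectation.

Put $R=n^{1/(t+2)}$ and $\theta=R^{-t-1}$. With probability at least $1-mn\,e^{-\sqrt R/(2m)}$, all indicators with $n/j>R$ vanish. Let $W'$ be the sum of the remaining terms, for which $\theta y_j\le1$. Expanding the product and using (6),
$$\mathbb Ee^{\theta W'}=\mathbb E\prod\big\{1+(e^{\theta y_j}-1)I_{jb}\big\}\le\prod(1+2\theta y_j\epsilon_j)\le e^{2\theta Bn}.$$
Thus $\mathbb P[W'>(2B+1)n]\le e^{-\theta n}=e^{-R}$. Adding the two failure probabilities completes the proof. ∎

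For the lower bound, the difficulty is that one node can be close to many cubes of similar weight. We pass to a subfamily in which this cannot happen.

*Proof of Theorem 1(c).* The upper bound follows from (a), because $\lfloor j/m\rfloor+1\ge(j+1)/m$. The lower bound takes three steps.

*Step 1: dominant cubes.* For $z\in\mathbb Z^d$, let $Q+z$ be the cube of the same generation whose index is shifted by $z$. Give it weight zero if it is not in $\mathcal D$. Call $Q$ *dominant* if $a_Q>0$ and $a_{Q+z}\le2^{\|z\|_\infty}a_Q$ for all $z$.

Given any $Q$ with $a_Q>0$, choose $z$ maximising $2^{-\|z\|_\infty}a_{Q+z}$. Then $Q+z$ is dominant by the triangle inequality, and $a_Q\le2^{-\|z\|_\infty}a_{Q+z}$.

Fix $\lambda>0$. For $l\in\mathbb Z$, let layer $l$ consist of the dominant cubes with $2^l\lambda<a_Q\le2^{l+1}\lambda$, and let $N_l$ be its size. The preceding observation gives
$$\sum_Q\min(a_Q,\lambda)\le\lambda\sum_lN_l\sum_{z}\min\big(2^{l+1-\|z\|_\infty},1\big)\le C\lambda\Big(\sum_{l<0}2^lN_l+\sum_{l\ge0}(l+1)^dN_l\Big).\tag{7}$$

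*Step 2: one node affects boundedly many cubes in each layer.* Let $Q\in\mathcal D_i$ and $Q'\in\mathcal D_{i'}$ belong to the same layer, with $i\le i'$ and $3Q\cap3Q'\ne\emptyset$. The ancestor of $Q'$ in $\mathcal D_i$ is $Q+z$ for some $z$ with $\|z\|_\infty\le2$. Therefore
$$a_Q/2<a_{Q'}\le2^{-2s(i'-i)}a_{Q+z}\le4\cdot2^{-2s(i'-i)}a_Q,$$
and so $i'-i<2/s$. A point thus lies in $3Q$ for at most $B=3^d(1+2/s)$ cubes of each layer. Writing $c_0$ for the lower constant in (5), we obtain
$$v_j\ge c_0\lambda\sum_l2^l(N_l-Bj)_+,\qquad j\ge0.\tag{8}$$

*Step 3: counting.* Take $\lambda=v_n^{[t]}/\{c_0(n+1)\}$, which is positive because $v_0>0$. For $0\le j\le n$, (8) gives
$$\sum_l2^l(N_l-Bj)_+\le(n+1)\Big(\frac{n+1}{j+1}\Big)^t.$$
The choice $j=n$ shows that $\sum_{l<0}2^lN_l\le(B+1)(n+1)$. For $l\ge0$, the choice $j+1=\lceil(n+1)2^{-l/(1+t)}\rceil$ shows that
$$N_l\le(B+1)(n+1)2^{-l/(1+t)}.$$

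By (7), $\sum_Q\min(a_Q,\lambda)\le A(n+1)\lambda$ for an integer $A=A(\alpha,d,t)$. At most $A(n+1)$ weights can then exceed $\lambda$. Consequently,
$$S_{A(n+1)}\le A(n+1)\lambda\le Cv_n^{[t]},\qquad n\ge0.$$

For $n\ge A$, apply this at $n'=\lfloor n/A\rfloor-1$ and use $v_{n'}^{[t]}\le(4A)^tv_n^{[t]}$. For $n<A$, use $S_n\le S_0\le v_0/c_0\le A^tv_n^{[t]}/c_0$. In both cases $S_n\le Cv_n^{[t]}$. Taking envelopes proves the claim. ∎

*Proof of Corollary 2.* The equivalences in (a) follow from Theorem 1, the inequality $v_n\le\mathbb EV_n$ and monotonicity of the envelope. For the last assertion of (a), $S_n=O(n^{-r})$ is equivalent to $a_j=O(j^{-1-r})$, since $a_j\le(2/j)S_{\lfloor j/2\rfloor}$.

In (b), constants may also depend on the regularity constants. If $v$ is regular, Theorem 1 gives $S_n\le Cv_n$ and $\mathbb EV_n\le Cv_n$. It also gives $v_n\le Cv_{mn}\le CS_n$.

Suppose instead that $S^{[t]}\le AS$. Then $v_n\le\mathbb EV_n\le CS_n$. By Theorem 1(c) with exponent $t+1$, for each $n$ there is $j\le n$ such that
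$$S_n\le C\rho^{t+1}v_j,\qquad\rho=\frac{j+1}{n+1}.$$
Since $v_j\le CS_j\le C\rho^{-t}S_n$, we have $\rho\ge1/H$ for a fixed integer $H$. Given $l$, take $n+1=H(l+1)$. Then $j\ge l$, so $v_l\ge v_j\ge cS_n\ge c'S_l$. ∎

### A.4 Proof of Theorem 3

*Part (a).* Let $P=p\,dx$. Since $a_Q=\langle\Pi\rangle_Q^2|Q|^{1+r}$, (5) gives
$$n^r\,\mathbb EV_n\ge c\int_{\mathsf X}\sum_{Q\ni x}\langle\Pi\rangle_Q^2\,(n|Q|)^r\,\{1-P(3Q)\}^n\,dx .$$
Fix $\delta>0$. For $n\ge1/\delta$, keep only the cube containing $x$ with $2^{-d}<n|Q|(p(x)+\delta)\le1$. For almost every $x$, Lebesgue differentiation gives $\langle\Pi\rangle_Q\to\pi(x)$ and $\limsup_n nP(3Q)\le3^d$. By Fatou's lemma,
$$\liminf_n n^r\,\mathbb EV_n\ge c\int\pi^2(p+\delta)^{-r}.$$
Now let $\delta\downarrow0$.

*Parts (b) and (c).* For later use, we treat any finite signed measure $\mu$ concentrated on $\mathsf X_0$. Put
$$h_Q=\langle|\mu|\rangle_Q^2\,\underline p_Q^{-r},\qquad \bar h(x)=\sup_{Q\ni x}h_Q,\qquad u_Q=|Q|\,\underline p_Q,$$
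and suppose that $\bar h$ is integrable. Every cube of positive $|\mu|$-mass then has $u_Q>0$ and $a_Q(\mu)=|Q|h_Qu_Q^r$.

A cube is unfilled with probability at most $me^{-nu_Q/m}$. With $G(\tau)=\sum_{u_Q\le\tau}a_Q(\mu)$, (5) therefore gives
$$\mathbb EV(\mu,\{x_1,\dots,x_n\})\le C\sum_Qa_Q(\mu)e^{-nu_Q/m}=C\int_0^\infty G(my/n)e^{-y}\,dy .$$

Let $\mathcal M_\tau$ consist of the maximal cubes among those with $|\mu|(Q)>0$ and $u_Q\le\tau$. Put $F_\tau=\sum_{Q\in\mathcal M_\tau}h_Q\mathbf 1_Q$, so that $F_\tau\le\bar h$. By (1), $G(\tau)\le C\tau^r\int F_\tau$. Hence
$$n^r\,\mathbb EV(\mu,\{x_1,\dots,x_n\})\le C\int_0^\infty y^re^{-y}\int_{\mathsf X_0}F_{my/n}(x)\,dx\,dy\le C\int\bar h .$$
Taking $\mu=\Pi$ proves (b).

Suppose also that $p>0$ almost everywhere on $\mathsf X_0$, and let $\mu'$ be the density of the absolutely continuous part of $\mu$. Any fixed cube is absent from $\mathcal M_\tau$ for small $\tau$. Lebesgue differentiation, applied to the cubes containing $x$ and to their subcells, gives $\limsup_{\tau\to0}F_\tau\le(\mu')^2p^{-r}$ almost everywhere on $\mathsf X_0$. The reverse Fatou lemma yields
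$$\limsup_n n^r\,\mathbb EV(\mu,\{x_1,\dots,x_n\})\le C\int(\mu')^2p^{-r}.\tag{9}$$
Taking $\mu=\Pi$ proves (c). ∎

### A.5 Poisson designs and localisation

In this subsection we work on $\mathbb R^d$. For a weight $w$ as in (H2) with $\sigma=1$, let $V_w$ denote the functional $V$ for the norm $\|\cdot\|_w$. Put $w_b(\xi)=(b^2+|\xi|^2)^\alpha$ for $b>0$. Let $\mathcal P_\lambda$ be a homogeneous Poisson process of intensity $\lambda$.

The next lemma rests on two symmetries. The law of $\mathcal P_\lambda$ is translation invariant, and multiplication by a plane wave preserves the zeros of a function.

**Lemma 11.** *There is $\kappa=\kappa(\alpha,d)\in(0,\infty)$ such that, for $b\ge1$, $\lambda>0$, $g\in C_c^\infty(\mathbb R^d)$ and every finite measure $\mu$,*
$$\lambda^r\big\{\mathbb EV_{w_b}(g,\mathcal P_\lambda)^2\big\}^{1/2}\le C\|g\|_2^2,\tag{10}$$
$$\lambda^r\,\mathbb EV_{w_b}(g,\mathcal P_\lambda)\le\kappa\int(1+|\xi|/b)^{2\alpha}|\hat g(\xi)|^2d\xi,\tag{11}$$
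$$\liminf_{\lambda\to\infty}\lambda^r\,\mathbb EV_{w_1}(\mu,\mathcal P_\lambda)\ge\kappa\int|\hat\mu(\xi)|^2d\xi .\tag{12}$$

*Proof.* We have $V_{w_b}\le V_{w_1}$ and $a_Q(g)\le|Q|^r\int_Qg^2$. By (5) and Minkowski's inequality,
$$\big\{\mathbb EV_{w_b}(g,\mathcal P_\lambda)^2\big\}^{1/2}\le C\|g\|_2^2\sum_{i\ge0}2^{-idr}e^{-\lambda2^{-id}/(2m)}\le C\lambda^{-r}\|g\|_2^2 .$$
This is (10).

Now allow any $b>0$, as well as complex functions and measures. This does not change $V$ for real measures. Let $k_b$ be the reproducing kernel for $w_b$, and let $k_{b,\mathsf Y}$ be that of the subspace of functions vanishing on $\mathsf Y$. Then
$$V_{w_b}(\mu,\mathsf Y)=\iint k_{b,\mathsf Y}\,d\mu\,d\bar\mu .$$
Both $k_{b,\mathsf Y}$ and $k_b-k_{b,\mathsf Y}$ are positive semidefinite, so they are bounded and continuous uniformly in $\mathsf Y$. They are measurable in $\mathsf Y$, being limits of the corresponding kernels for finite designs.

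For $\mathsf Y=\mathcal P_1$, their expectations are translation invariant and sum to $k_b$. Bochner's theorem, applied to both, gives a function $0\le\phi_b\le1/w_b$ with
$$\mathbb EV_{w_b}(\mu,\mathcal P_1)=\int\phi_b(\xi)|\hat\mu(\xi)|^2d\xi.\tag{13}$$

Since $w_b(\xi+\eta)\le(1+|\eta|/b)^{2\alpha}w_b(\xi)$, multiplication by $e^{\mathrm i\eta\cdot x}$ increases $\|\cdot\|_{w_b}$ by a factor of at most $(1+|\eta|/b)^\alpha$. It also preserves zeros. Therefore
$$V_{w_b}(e^{\mathrm i\eta\cdot x}\mu,\mathsf Y)\le(1+|\eta|/b)^{2\alpha}V_{w_b}(\mu,\mathsf Y).$$
Letting $\hat\mu$ range over $C_c^\infty$ in (13), we obtain, for each $\eta$ and almost every $\xi$,
$$\phi_b(\xi+\eta)\le(1+|\eta|/b)^{2\alpha}\phi_b(\xi).\tag{14}$$
Mollifications of $\phi_b$ satisfy (14) everywhere and are uniformly bounded, so they are equicontinuous. Thus $\phi_b$ has a continuous version satisfying (14) everywhere, and we use this version.

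By (13), $\phi_b$ increases pointwise as $b$ decreases. Define
$$\kappa=\sup_{b>0}\phi_b(0).$$

Put $h=\lambda^{-1/d}$. Then $\mathcal P_\lambda$ has the law of $h\mathcal P_1$, and $\|f(h\,\cdot)\|^2_{w_{bh}}=h^{2\alpha-d}\|f\|^2_{w_b}$. A change of variables in (13) gives
$$\lambda^r\,\mathbb EV_{w_b}(\mu,\mathcal P_\lambda)=\int\phi_{bh}(h\xi)\,|\hat\mu(\xi)|^2d\xi .$$
By (14), $\phi_{bh}(h\xi)\le\kappa(1+|\xi|/b)^{2\alpha}$, which proves (11). For each $b'>0$ and $h\le b'$, we have $\phi_h(h\xi)\ge\phi_{b'}(h\xi)$, and the right side tends to $\phi_{b'}(0)$ as $h\to0$. Fatou's lemma proves (12).

Finally, (10) and (12) show that $\kappa<\infty$. For $g\ge\mathbf 1_{[0,1]^d}$, the lower bound in (5) gives $\mathbb EV_{w_1}(g,\mathcal P_1)>0$. Hence $\kappa>0$ by (11). ∎

Say that $\mathsf Y$ is *$h$-dense in $U$* if every point of $U$ is within distance $h$ of $\mathsf Y\cap U$. The next lemma adapts the IMS localisation method for Schrödinger operators (see Cycon et al., 1987).

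**Lemma 12.** *Let $w,w'$ be weights as in (H2) with $\sigma=1$. Let $U_1,\dots,U_I$ be disjoint open cubes, and let $\chi_i\in C_c^\infty(U_i)$ with $0\le\chi_i\le1$. For each $\varepsilon>0$, there is $h>0$ such that the following hold whenever each $\mathsf Y_i$ is $h$-dense in $U_i$.*

*(a) If $\mathsf Y_i\cap U_i\subseteq\mathsf Y$ and $g_i\in C_c^\infty$ is supported in $\{\chi_i=1\}$ for all $i$, then*
$$V_w\Big(\sum_ig_i,\mathsf Y\Big)\le(1+\varepsilon)\sum_iV_{w'}(g_i,\mathsf Y_i).$$

*(b) If $\mathsf Y\cap U_i\subseteq\mathsf Y_i$ for all $i$, then*
$$V_w(\Pi,\mathsf Y)\ge(1+\varepsilon)^{-1}\sum_iV_{w'}(\chi_i\Pi,\mathsf Y_i).$$

*Proof.* Let $\Lambda$ and $\Lambda'$ be the Fourier multipliers with symbols $\sqrt w$ and $\sqrt{w'}$. We first show that $\Lambda'\chi_i\Lambda^{-1}-\chi_i$ is compact on $L^2$. In Fourier variables, its kernel is a constant times
$$\hat\chi_i(\xi-\eta)\Big\{\sqrt{w'(\xi)/w(\eta)}-1\Big\}.$$
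The expression in braces is bounded in modulus by $C_{w,w'}(1+|\xi-\eta|)^\alpha$. It tends to zero as $|\eta|\to\infty$ with $\xi-\eta$ fixed. Since $\hat\chi_i$ decays rapidly, the part of the kernel with $|\eta|\le R$ is Hilbert–Schmidt. The remainder is dominated by a convolution kernel whose $L^1$ norm tends to zero as $R\to\infty$, by dominated convergence. This proves compactness, also with $w$ and $w'$ exchanged.

We claim that, for small $h$,
$$\sum_i\|\chi_if\|^2_{w'}\le(1+\varepsilon)\|f\|_w^2,\qquad\Big\|\sum_i\chi_if_i\Big\|_w^2\le(1+\varepsilon)\sum_i\|f_i\|^2_{w'},\tag{15}$$
whenever the zeros of $f$ are $h$-dense in every $U_i$ and the zeros of $f_i$ are $h$-dense in $U_i$.

Suppose that the first inequality fails for unit vectors $f^{(l)}$ with $h_l\to0$. Along a subsequence, they converge weakly to some $f$. Bounded subsets of $\mathcal H^\alpha$ are equicontinuous, so $f$ vanishes on every $U_i$. The functions $u_l=f^{(l)}-f$ tend weakly to zero, and they satisfy $\chi_iu_l=\chi_if^{(l)}$ and $\limsup_l\|u_l\|_w\le1$. By compactness,
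$$\sum_i\|\chi_if^{(l)}\|^2_{w'}=\sum_i\|\chi_i\Lambda u_l\|_2^2+o(1)\le1+o(1),$$
a contradiction.

For the second inequality, normalise a sequence of counterexamples by $\sum_i\|f_i^{(l)}\|^2_{w'}=1$. Subtract weak limits in the same way to obtain functions $u_{i,l}$. Then
$$\Lambda\sum_i\chi_iu_{i,l}=\sum_i\chi_i\Lambda'u_{i,l}+o(1)\quad\text{in }L^2.$$
The terms in the right-hand sum have disjoint supports, so its squared norm is at most $1+o(1)$. This proves (15).

In (a), if $f$ vanishes on $\mathsf Y$, then $\chi_if$ vanishes on $\mathsf Y_i$. Hence
$$\Big|\int f\sum_ig_i\Big|\le\sum_iV_{w'}(g_i,\mathsf Y_i)^{1/2}\|\chi_if\|_{w'}.$$
The Cauchy–Schwarz inequality and (15) give the result.

In (b), let $f_i$ be the Riesz representer of $\chi_i\Pi$ on the subspace vanishing on $\mathsf Y_i$. Then $\Pi(\chi_if_i)=\|f_i\|^2_{w'}=V_{w'}(\chi_i\Pi,\mathsf Y_i)$. The function $\sum_i\chi_if_i$ vanishes on $\mathsf Y$, and testing with it gives the result by (15). ∎

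### A.6 Proof of Theorem 4

Rescaling the kernel, assume $\sigma=1$. The space of a restricted kernel consists of restrictions, with the quotient norm (Aronszajn, 1950). Hence $V_n=V_w(\Pi,\mathsf Y)$ on either domain, where $\mathsf Y=\{x_1,\dots,x_n\}$.

*Coupling.* Fix $\varepsilon\in(0,1/2)$, $h>0$, and finitely many disjoint open cubes $U_i\subset\mathsf X$. Extend the sample to an infinite independent sequence, and stop it at an independent Poisson time of mean $(1\pm\varepsilon)n$. This gives Poisson processes of intensities $(1\pm\varepsilon)np$. Except with probability exponentially small in $n$, the first contains $\mathsf Y$ and the second is contained in $\mathsf Y$.

For each $i$, thin or augment one of these processes inside $U_i$, and use independent Poisson points outside $U_i$. We obtain independent homogeneous Poisson processes $\mathsf Y_i$ on $\mathbb R^d$ of either of the following kinds.

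- If $p\le p_i^+$ on $U_i$, with $p_i^+>0$, then $\mathsf Y_i$ has intensity $(1+\varepsilon)np_i^+$ and $\mathsf Y\cap U_i\subseteq\mathsf Y_i$.
- If $p\ge p_i^->0$ on $U_i$, then $\mathsf Y_i$ has intensity $(1-\varepsilon)np_i^-$ and $\mathsf Y_i\cap U_i\subseteq\mathsf Y$.

The inclusions hold, and each $\mathsf Y_i$ is $h$-dense in $U_i$, outside an event of exponentially small probability. All posterior variances are bounded by the corresponding prior variances. The exceptional event therefore contributes $o(n^{-r})$ to their expectations.

*Lower bound.* Use the first coupling, Lemma 12(b) with $w'=w_1$, and (12). We have
$$\int|\widehat{\chi_i\Pi}|^2\ge\int\chi_i^2\pi^2,$$
since, if the left side is finite, $\chi_i\Pi$ has an $L^2$ density and that density is $\chi_i\pi$. Letting $\varepsilon\downarrow0$ and $\chi_i\uparrow\mathbf 1_{U_i}$ gives
$$\liminf_n n^r\,\mathbb EV_n\ge\kappa\sum_i(p_i^+)^{-r}\int_{U_i}\pi^2.$$
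Take the $U_i$ to be the interiors of those cubes of $\mathcal D_l$ in $[-l,l]^d$ on which $p$ is bounded, and put $p_i^+=\sup_{U_i}p+1/l$. As $l\to\infty$, the resulting step functions converge to $p$ almost everywhere, because $p$ is continuous almost everywhere. Fatou's lemma gives $\liminf_n n^r\,\mathbb EV_n\ge\kappa J(p)$.

*Upper bound.* Let $p$ be admissible, so that $J=J(p)<\infty$. Almost every point of $\mathsf X_0$ lies in a dyadic cube on which
$$0<\sup p\le(1+\varepsilon)\inf p<\infty.$$
Take finitely many maximal such cubes in $\mathsf X_0$ and subdivide them. We can arrange that the interiors $U_i$ of the resulting cubes satisfy
$$\int_{\mathsf X\setminus\bigcup_iU_i}\pi^2p^{-r}<\varepsilon^2,\qquad\int_{U_i}\pi^2p^{-r}\le\varepsilon^2 .$$
Choose $g_i\in C_c^\infty(U_i)$ so that $g=\sum_ig_i$ satisfies $\int(\pi-g)^2p^{-r}\le\varepsilon^2$. The numbers $J_i=\int g_i^2p^{-r}$ then obey
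$$J_i\le4\varepsilon^2,\qquad\sum_iJ_i\le(\sqrt J+\varepsilon)^2.\tag{16}$$

A dyadic cube with $\int_Q|g|>0$ is either contained in one of the selected cubes or is one of their finitely many ancestors. Thus $\underline p_Q$ is bounded away from zero on all such cubes. Since $g$ is bounded and compactly supported and $\overline J(p)<\infty$, the function $\bar h$ of Section A.4 is integrable for $\mu=\Pi-g$. By (9),
$$\limsup_n n^r\,\mathbb EV(\Pi-g,\mathsf Y)\le C\varepsilon^2.\tag{17}$$

Choose cut-offs $\chi_i$ equal to one on $\operatorname{supp}g_i$. Choose $b\ge1$ so large that
$$\int(1+|\xi|/b)^{2\alpha}|\hat g_i|^2\le(1+\varepsilon)\|g_i\|_2^2\quad\text{for all }i.$$
Use the second coupling with $p_i^-=\inf_{U_i}p$, and put
$$R_n=n^r\sum_iV_{w_b}(g_i,\mathsf Y_i).$$
Note that $(p_i^-)^{-r}\|g_i\|_2^2\le(1+\varepsilon)^rJ_i$. From (10), (11), (16) and independence,
$$\mathbb ER_n\le\kappa J+O(\varepsilon),\qquad\operatorname{Var}R_n\le C\sum_iJ_i^2=O(\varepsilon^2),$$
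where the implied constants depend only on $\alpha$, $d$ and $J$. Hence $\mathbb E(R_n-\kappa J)_+=O(\varepsilon)$.

Outside the exceptional event, the triangle inequality and Lemma 12(a) give
$$n^rV_n\le(1+\varepsilon)^2R_n+(1+1/\varepsilon)\,n^rV(\Pi-g,\mathsf Y).$$
With (17), this shows that $\limsup_n\mathbb E(n^rV_n-\kappa J)_+=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, the limit is zero. Finally,
$$\mathbb E|n^rV_n-\kappa J|=2\,\mathbb E(n^rV_n-\kappa J)_+-(n^r\,\mathbb EV_n-\kappa J),$$
and the lower bound shows that the left side tends to zero. ∎

### A.7 Proof of Corollary 5

Suppose that $\Pi$ has a moment of order $\theta>s$. Index the roots by $z\in\mathbb Z^d$. Since $\gamma/(1-\gamma)=d/s$, Hölder's inequality gives
$$\sum_z\Pi(K_z)^\gamma\le\Big\{\sum_z\Pi(K_z)(1+|z|)^\theta\Big\}^\gamma\Big\{\sum_z(1+|z|)^{-\theta d/s}\Big\}^{1-\gamma}<\infty.$$

Within a root $K$, the set $\{M\Pi>y\}$ is a disjoint union of cubes with $\Pi(Q)>y|Q|$. Its volume is therefore at most $\min\{1,\Pi(K)/y\}$. Integration gives Kolmogorov's inequality
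$$\int_K(M\Pi)^\gamma\le\frac{\Pi(K)^\gamma}{1-\gamma}.$$
Thus $q$ is well defined, and it is positive on $\mathsf X_0$. Also $Z_\gamma<\infty$, because $\pi\le M\Pi$ almost everywhere.

Since $2-r\gamma=\gamma$, for any density $p$ and any $\delta>0$,
$$\underline p_Q\ge\delta\langle\Pi\rangle_Q^\gamma\ \text{ for all }Q\quad\Longrightarrow\quad\overline J(p)\le\delta^{-r}\int(M\Pi)^\gamma<\infty.\tag{18}$$
As $M\Pi\ge\langle\Pi\rangle_Q$ on $Q$, this applies to every density that is at least $\varepsilon q$. The mixtures are therefore admissible.

For (a), apply Theorem 3(c) to $(p^\star+q)/2$, or to $q$ if $Z_\gamma=0$. This gives $\limsup_n n^rv_n\le CZ_\gamma^{2/\gamma}$. For $t=r+1$, the same bound holds for $v_n^{[t]}$, since any fixed number of initial terms contributes $O(n^{-t})$. Theorem 1 transfers it to both designs.

For (b), we check that $q$ is continuous almost everywhere. Let $x$ be a continuity point of $\pi$ that lies on no dyadic boundary. On a cube $Q\ni x$, the oscillation of $M\Pi$ is at most that of $\pi$. Indeed, the ancestors of $Q$ are common to all its points, and averages over its descendants differ from $\langle\pi\rangle_Q$ by at most the oscillation of $\pi$. So $M\Pi$ is continuous at $x$.

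Theorem 4 now applies to the mixtures, and
$$J\big((1-\varepsilon)p^\star+\varepsilon q\big)\le(1-\varepsilon)^{-r}Z_\gamma^{2/\gamma}.$$
The remaining assertions follow from Theorem 4 and uniqueness of the minimiser of $J$. ∎

### A.8 Proofs for the examples

In this subsection, constants may depend on the target.

*Proof of Proposition 6.* For Beta-type densities, BRS (Appendix A.7) prove two estimates uniformly over dyadic cubes. The $p^\star$-mass of a parent is at most a constant times that of each child, and $\langle\pi\rangle_Q^\gamma\le C\langle\pi^\gamma\rangle_Q$. Applying the first estimate $L$ times and then the second verifies the hypothesis of (18).

A Gaussian density varies by a factor of at most $e^{C(1+|x|)}$ on the root containing $x$. The integrand of $\overline J(p^\star)$ is therefore at most $e^{C'(1+|x|)}\pi(x)^\gamma$, which is integrable.

A Student density varies by a uniformly bounded factor on each root. The integrand is then at most $C\pi^\gamma$. This is integrable when $\gamma(\nu+d)>d$, that is, when $\alpha<\nu+d/2$. ∎

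*Proof of Proposition 7.* Write $N(\lambda)=\#\{Q:a_Q>\lambda\}$.

(a) Put $A=2\nu+2d$ and $B=2\alpha+d$. For $l\ge0$, consider the roots whose indices satisfy $2^l\le1+\|z\|_\infty<2^{l+1}$. The number of cubes of $\mathcal D_i$ in these roots has order $2^{(l+i)d}$, and each has weight of order $2^{-lA-iB}$. For $T\ge1$, summing geometric series gives
$$\sum_{l,i\ge0:\ lA+iB\le T}2^{(l+i)d}\asymp\begin{cases}2^{Td/\min(A,B)},&A\ne B,\\ T\,2^{Td/B},&A=B.\end{cases}$$
With $T=\log_2(1/\lambda)+O(1)$, this gives the order of $N(\lambda)$ as $\lambda\to0$. Inverting, we find $a_j\asymp j^{-\min(A,B)/d}$ if $A\ne B$, and $a_j\asymp(j/\log j)^{-2/\gamma}$ if $A=B$. In these two cases respectively,
$$S_n\asymp n^{-\min(2\nu+d,\,2\alpha)/d}\qquad\text{and}\qquad S_n\asymp n^{-2\alpha/d}(\log n)^{2/\gamma}.$$
Both sequences are regular, so Corollary 2(b) and Theorem 1(a) apply.

(b) The lower bound on the mass of balls shows that at most $C2^{iD}$ cubes of $\mathcal D_i$ have positive mass. The upper bound shows that each has mass at most $C2^{-iD}$. Since the total mass is one, at least $c2^{iD}$ of them have mass at least $c2^{-iD}$. Hence $N(\lambda)\asymp\lambda^{-D/(2D+2s)}$, and so $S_n\asymp n^{-1-2s/D}$. We conclude as in (a). ∎

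*Proof of Proposition 8.* The dyadic cubes $K_i=8^{-i}[2,3)^d$, $i\ge1$, have disjoint triples. For cubes $B_i\subseteq K_i$ to be chosen, with $B_1=K_1$, put
$$\pi=\sum_{i\ge1}2^{-i}\frac{\mathbf 1_{B_i}}{|B_i|}.$$
This density is continuous almost everywhere, and Jensen's inequality gives $J(p^\star)=Z_\gamma^{2/\gamma}\le1$.

The weights $a_{K_i}>0$ do not depend on the choice of the $B_i$. Choose increasing integers $n_i$ such that $\delta_n\le c_0a_{K_i}/2$ for $n\ge n_i$, where $c_0$ is the lower constant in (5).

Since $Z_\gamma\ge2^{-\gamma}|K_1|^{1-\gamma}$, we have $\int_{3K_i}p^\star\le C|B_i|^{1-\gamma}$, with $C$ independent of the $B_i$. For $i\ge2$, take $B_i$ so small that this mass is at most $1/(2n_{i+1})$. If $i\ge2$ and $n_i\le n<n_{i+1}$, the sample misses $3K_i$ with probability at least $1/2$. By (5), $\mathbb EV_n\ge c_0a_{K_i}/2\ge\delta_n$. ∎
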